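\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The hybrid method without extrapolation step]
{The hybrid method without extrapolation step for equilibrium problems:
the exact stepsize bound and a projection-free variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hieu's hybrid method for equilibrium problems solves one strongly convex
program per iteration. It is known to converge strongly for stepsizes
$\lambda<1/(2(c_1+c_2))$, where $c_1,c_2$ are the Lipschitz-type constants of
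the bifunction. We find the exact range. On the class of problems that are
pseudomonotone with respect to their solution set, the method always converges
if and only if $\lambda<1/(2\sqrt{c_1c_2})$ when $c_1\le c_2$, and if and only
if $\lambda<1/(c_1+c_2)$ when $c_1\ge c_2$. We also give a variant that needs
no strongly convex program, no projection onto the feasible set and no
Lipschitz-type condition. Each of its iterations uses one subgradient of the
bifunction and either one linearized constraint or one linear minimization.
It converges strongly to the solution nearest to the starting point.
\end{abstract}

\maketitle

\section{Introduction}\label{intro}

The equilibrium problem (EP) of Blum and Oettli \cite{BO} is a common framework
for variational inequalities, saddle point problems and Nash equilibria. The
proximal point method treats it by solving a regularized EP at every step. The
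extragradient method \cite{QMN} replaces this subproblem by two strongly convex
programs, provided that the bifunction satisfies a Lipschitz-type condition
with constants $c_1,c_2$. In Hilbert spaces, strong convergence is obtained by
adding a hybrid (Haugazeau) projection \cite{BC01,VSN}.

Malitsky and Semenov \cite{MS} observed that, for variational inequalities, the
hybrid projection makes one of the two extragradient steps unnecessary. Hieu
\cite{H} extended their method to EPs. His main theorem
\cite[Theorem 4.5]{H} gives strong convergence, with one program per iteration,
for pseudomonotone, Lipschitz-type and weakly continuous bifunctions. The
stepsize $\lambda$ and an auxiliary parameter $k$ must satisfy
\begin{equation}\label{old}
0<\lambda<\frac1{2(c_1+c_2)},\qquad k>\frac1{1-2\lambda(c_1+c_2)}.
\end{equation}
For $c_1=c_2$ this is half of the extragradient range, so saving a program
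appears to cost half of the stepsize. A second drawback, pointed out at the end
of \cite{H}, is that the remaining program has to be solved exactly.

This paper deals with both points. Put
\begin{equation}\label{Lambda}
\Lambda(c_1,c_2)=\Big(\min_{0<t\le1}\Big\{\frac{c_1}t+c_2t\Big\}\Big)^{-1}
=\begin{cases}
\dfrac1{2\sqrt{c_1c_2}},& c_1\le c_2,\\[3mm]
\dfrac1{c_1+c_2},& c_1\ge c_2.
\end{cases}
\end{equation}
We first prove that Hieu's method converges strongly for every
$\lambda<\Lambda(c_1,c_2)$ and every $k>0$, under weaker hypotheses than those
of \cite{H} (Theorem \ref{thm1}). The range is always at least twice as long as
\eqref{old}, and the ratio is unbounded as $c_1/c_2\to0$. Under our hypotheses
it cannot be enlarged for any pair $(c_1,c_2)$: for each
$\lambda\ge\Lambda(c_1,c_2)$ the method stalls on some finite-dimensional
problem (Theorem \ref{thm3}). In particular, the asymmetry between $c_1$ and
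$c_2$ in \eqref{Lambda} is a property of the method.

We then remove the program (Theorem \ref{thm2}). This is possible when the
feasible set is given by a convex inequality with a Slater point, and also when
it is bounded and linear functions can be minimized over it. In the first case
every step is a closed formula. In neither case is there an inner loop, a
linesearch or a Lipschitz-type condition.

Section \ref{algor} describes the two algorithms and earlier work, and Section
\ref{pre} contains the hypotheses and some standard lemmas. Convergence is
proved in Section \ref{main}, and Section \ref{appl} gives applications. The
examples in Section \ref{exam} show that \eqref{Lambda} is exact.

\section{Algorithms and related works}\label{algor}

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and
$f:C\times C\to\R$ vanishes on the diagonal. We look for a point of
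\[
S=EP(f,C)=\{x^*\in C: f(x^*,y)\ge0\ \ \forall y\in C\}.
\]
We write $P_K$ for the metric projection onto $K$. Both algorithms end each
iteration with the hybrid step
\begin{equation}\label{hybrid}
x_{n+1}=P_{C_n\cap Q_n}(x_0),\qquad
Q_n=\{z\in H:\ip{x_0-x_n}{z-x_n}\le0\}.
\end{equation}
Here $C_n$ is a half-space (we count $H$ as one), so that $x_{n+1}$ is given by
a formula \cite{BC01}.

Algorithm \ref{alg1} is the method of \cite{H}. It builds $C_n$ from
\[
y_{n+1}=\argmin_{y\in C}\Big\{\lambda f(y_n,y)+\frac12\|x_n-y\|^2\Big\}.
\]
The following table compares ranges of constant stepsizes for Lipschitz-type
bifunctions. In it, $\bar c=\max\{c_1,c_2\}$ and $\varphi=(1+\sqrt5)/2$.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|l|}
\hline
Method & Programs per iteration & Stepsize\\ \hline
Extragradient, plain or hybrid \cite{QMN,VSN} & 2 & $\lambda<1/(2\bar c)$\\
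Golden ratio \cite{V} & 1 & $\lambda\le\varphi/(4\bar c)$\\
Algorithm \ref{alg1}, by \cite{H} & 1 & $\lambda<1/(2(c_1+c_2))$\\
Algorithm \ref{alg1}, by Theorem \ref{thm1} & 1 & $\lambda<\Lambda(c_1,c_2)$\\
\hline
\end{tabular}
\end{center}
\smallskip

Since $\Lambda\ge1/(c_1+c_2)\ge1/(2\bar c)$, the last range contains all the
others. It is strictly larger than the extragradient range when $c_1\ne c_2$.
Stepsize rules that do not use the values of $c_1,c_2$ are given in \cite{HSM},
and the sharp parameter range of the golden ratio algorithm for
finite-dimensional variational inequalities is studied in \cite{STV}. Our gain
comes from a contraction estimate for $y_{n+1}-y_n$ that does not involve
$C_n$. It is akin to the estimates of Muu and Quoc \cite{MQ} for regularized
problems, but it uses no monotonicity.

Algorithm \ref{alg2} replaces the program by
\[
u_{n+1}=P_{T_n}\big((1-\theta_n)u_n+\theta_n(x_n-\lambda g_n)\big).
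\]
Here $T_n\supset C$ is a half-space, and $g_n$ is a normalized subgradient taken
at a feasible point $y_n$ that follows $u_n$.

Methods for non-Lipschitz pseudomonotone or nonmonotone EPs are known
\cite{AH,DHF,DTTC,SS,VSN}, but they project onto $C$ or solve programs over it.
For variational inequalities, Fukushima \cite{F} replaced $C$ by half-spaces
under strong monotonicity. Bello Cruz and Iusem \cite{BI} obtained weak
convergence of averages for monotone operators by means of an inner loop.
Iusem, Jofr\'e and Thompson \cite{IJT} combined constraint projections with
Tikhonov regularization for monotone problems in $\R^m$. In \cite{DFU},
projections are approximated by inner Frank--Wolfe loops. The work closest to
Algorithm \ref{alg2} is that of D\'iaz Mill\'an \cite{D}, who proves strong
convergence of a projection-free hybrid method for maximal monotone operators.
That theorem assumes an oracle which approximately maximizes the Minty gap over
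$C$ at each iteration. As explained there, the certified realizations of this
oracle are finite-dimensional and may be as costly as a projection. Algorithm
\ref{alg2} needs no such oracle, and it covers pseudomonotone bifunctions.

Several ingredients of Algorithm \ref{alg2} are borrowed. Normalized
subgradients are used for EPs in \cite{SS}, and Konnov's combined relaxation
methods \cite{K} average them to find a separating hyperplane. Rule (S) below
consists of Fukushima's half-space and the Slater correction of \cite{BI,D}.
Rule (L) is one step of the Frank--Wolfe--Gilbert method \cite{G}, used either
to approach a point or to separate it from $C$, as by Garber and Kretzu
\cite{GK}. What we add is the coupling with \eqref{hybrid} and the proof that
one such step per iteration is enough.

\section{Preliminaries}\label{pre}

The bifunction $f$ is \emph{monotone} if $f(x,y)+f(y,x)\le0$ for all
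$x,y\in C$. It is \emph{pseudomonotone} if $f(x,y)\ge0$ implies $f(y,x)\le0$.
We use the following conditions.
\begin{itemize}
\item[(B1)] $S\ne\emptyset$, and $f$ is pseudomonotone with respect to $S$,
that is, $f(y,x^*)\le0$ for all $y\in C$ and $x^*\in S$.
\item[(B2)] $f$ is of Lipschitz type with constants $c_1,c_2>0$:
\[
f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2\quad\forall x,y,z\in C.
\]
\item[(B3)] Either $f(\cdot,y)$ is sequentially weakly upper semicontinuous for
every $y\in C$, or $f$ is monotone and
$\limsup_{t\downarrow0}f(x+t(y-x),y)\le f(x,y)$ for all $x,y\in C$.
\item[(B4)] $f(x,\cdot)$ is convex and lower semicontinuous for every $x\in C$.
\end{itemize}
The hypotheses of \cite{H} are $S\neq\emptyset$, pseudomonotonicity, (B2), joint
weak continuity of $f$, and convexity and subdifferentiability of $f(x,\cdot)$.
They imply (B1)--(B4).

The lemmas of this section are standard.

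\begin{lemma}\label{minty}
Let {\rm(B3)} and {\rm(B4)} hold.
\begin{itemize}
\item[(i)] If $p\in C$ and $f(y,p)\le0$ for all $y\in C$, then $p\in S$. Hence
$S$ is closed and convex under {\rm(B1)}.
\item[(ii)] If $p_n\in C$ and $p_n\rightharpoonup p\notin S$, then
$\limsup_n f(p_n,v)<0$ for some $v\in C$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $y\in C$ and $y_t=p+t(y-p)$, convexity gives
$0=f(y_t,y_t)\le tf(y_t,y)$. Letting $t\downarrow0$ in $f(y_t,y)\ge0$, we get
$f(p,y)\ge0$. Under (B1), $S$ is therefore the intersection of the closed convex
sets $\{z\in C:f(y,z)\le0\}$, $y\in C$.

(ii) In the first case of (B3), take $v$ with $f(p,v)<0$. In the second case,
(i) provides $v$ with $f(v,p)>0$. Since $f(v,\cdot)$ is weakly lower
semicontinuous, $\limsup f(p_n,v)\le-\liminf f(v,p_n)<0$.
\end{proof}

\begin{lemma}[see \cite{BC}]\label{prox}
Let $\phi:C\to\R$ be convex and lower semicontinuous, and let $x\in H$. Then
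$\phi+\frac12\|x-\cdot\|^2$ has a unique minimizer $z$ on $C$, and
$\phi(y)\ge\phi(z)+\ip{x-z}{y-z}$ for all $y\in C$.
\end{lemma}

\begin{lemma}[cf.\ \cite{BC01}]\label{haug}
Let $S$ be nonempty, closed and convex, and let $x^\dagger=P_S(x_0)$. Suppose
that each $C_n$ in \eqref{hybrid} is a closed convex set containing $S$. Then
$\{x_n\}$ is well defined and bounded, and
$\sum_n\|x_{n+1}-x_n\|^2\le\|x^\dagger-x_0\|^2$. If at least one weak cluster
point of $\{x_n\}$ lies in $S$, then $x_n\to x^\dagger$.
\end{lemma}

\begin{proof}
We have $Q_0=H$, and $C_n\cap Q_n\subset Q_{n+1}$ by the characterization of
projections. So $S\subset C_n\cap Q_n$ for all $n$. Every $z\in Q_n$ satisfies
\[
\|z-x_n\|^2\le\|z-x_0\|^2-\|x_n-x_0\|^2 .
\]
Taking $z=x_{n+1}$ and $z=x^\dagger$, we see that $\|x_n-x_0\|$ increases to a
limit $r\le\|x^\dagger-x_0\|$, and we get the bound on the sum. A weak cluster
point $p\in S$ gives $\|x^\dagger-x_0\|\le\|p-x_0\|\le r$. The displayed
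inequality with $z=x^\dagger$ then shows that $x_n\to x^\dagger$.
\end{proof}

\begin{lemma}[\cite{X}]\label{xu}
Let $\alpha_n\ge0$, $\theta_n\in(0,1]$ and $\sum\theta_n=\infty$. If
$\alpha_{n+1}\le(1-\theta_n)\alpha_n+o(\theta_n)$, then $\alpha_n\to0$.
\end{lemma}

\section{Convergence analysis}\label{main}

\subsection{The method with one program}

\begin{algorithm}[Hybrid method without extrapolation step \cite{H}]\label{alg1}
\mbox{}\\
\textbf{Initialization.} Take $x_0\in H$, $y_0\in C$, $\lambda>0$, $k>0$, and
set $n=0$.\\
\textbf{Step 1.} Compute
$y_{n+1}=\argmin_{y\in C}\{\lambda f(y_n,y)+\frac12\|x_n-y\|^2\}$.\\
\textbf{Step 2.} Compute $x_{n+1}$ by \eqref{hybrid}, where $C_0=H$ and, for
$n\ge1$,
\begin{gather*}
C_n=\{z\in H:\|y_{n+1}-z\|^2\le\|x_n-z\|^2+\epsilon_n\},\\
\epsilon_n=k\|x_n-x_{n-1}\|^2+2\lambda c_1\|y_n-y_{n-1}\|^2
-\Big(1-\frac1k-2\lambda c_2\Big)\|y_{n+1}-y_n\|^2 .
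\end{gather*}
Increase $n$ by one and return to Step 1.
\end{algorithm}

\begin{remark}
We have adjusted two details of the arXiv version of \cite{H} to match the proof
given there. The constants $c_1,c_2$ are placed in $\epsilon_n$ as in the proof
of \cite[Lemma 4.3]{H}, whereas the statement of the algorithm interchanges
them. Also, $y_1$ is computed by Step 1 instead of being set equal to $y_0$,
because the proof of $S\subset C_1$ uses its optimality.
\end{remark}

Write $d_n=y_{n+1}-y_n$. Inequality \eqref{valid} below is essentially
\cite[Lemma 4.3]{H}. The new estimate is \eqref{contr}.

\begin{lemma}\label{key}
Let {\rm(B2)} and {\rm(B4)} hold. For all $n\ge1$, $y\in C$ and $t\in(0,1]$,
\begin{gather}
\|y_{n+1}-y\|^2\le\|x_n-y\|^2+\epsilon_n+2\lambda f(y_n,y),\label{valid}\\
(1-\lambda c_2t)\|d_n\|^2\le\frac{\lambda c_1}{t}\|d_{n-1}\|^2
+\ip{x_n-x_{n-1}}{d_n}.\label{contr}
\end{gather}
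\end{lemma}

\begin{proof}
By Lemma \ref{prox}, for all $n\ge0$ and $y\in C$,
\begin{equation}\label{P}
\lambda f(y_n,y)\ge\lambda f(y_n,y_{n+1})+\ip{x_n-y_{n+1}}{y-y_{n+1}}.
\end{equation}
Let $u=y_n+td_n\in C$. We apply, in this order, the convexity of $f(y_n,\cdot)$,
condition (B2) at $(y_{n-1},y_n,u)$, and \eqref{P} with index $n-1$:
\begin{align*}
t\lambda f(y_n,y_{n+1})&\ge\lambda f(y_n,u)\\
&\ge\lambda f(y_{n-1},u)-\lambda f(y_{n-1},y_n)
-\lambda c_1\|d_{n-1}\|^2-\lambda c_2t^2\|d_n\|^2\\
&\ge t\ip{x_{n-1}-y_n}{d_n}-\lambda c_1\|d_{n-1}\|^2-\lambda c_2t^2\|d_n\|^2 .
\end{align*}
Thus
\begin{equation}\label{lower}
\lambda f(y_n,y_{n+1})\ge\ip{x_{n-1}-y_n}{d_n}
-\frac{\lambda c_1}t\|d_{n-1}\|^2-\lambda c_2t\|d_n\|^2 .
\end{equation}
On the other hand, \eqref{P} with $y=y_n$ reads
$\lambda f(y_n,y_{n+1})\le\ip{x_n-y_{n+1}}{d_n}$. Comparing the two bounds gives
\eqref{contr}.

Next, insert \eqref{lower} with $t=1$ into \eqref{P} and expand the inner
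product in \eqref{P}:
\begin{align*}
2\lambda f(y_n,y)\ge{}&\|y_{n+1}-y\|^2-\|x_n-y\|^2
-2\lambda c_1\|d_{n-1}\|^2-2\lambda c_2\|d_n\|^2\\
&+\|x_n-y_{n+1}\|^2+2\ip{x_{n-1}-y_n}{d_n}.
\end{align*}
The second line equals $\|x_n-y_n\|^2+\|d_n\|^2-2\ip{x_n-x_{n-1}}{d_n}$, which
is at least $(1-\frac1k)\|d_n\|^2-k\|x_n-x_{n-1}\|^2$. This proves
\eqref{valid}.
\end{proof}

\begin{theorem}\label{thm1}
Let {\rm(B1)--(B4)} hold, let $0<\lambda<\Lambda(c_1,c_2)$, and let $k>0$ be
arbitrary. Then the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm \ref{alg1}
converge strongly to $x^\dagger=P_S(x_0)$.
\end{theorem}

\begin{proof}
By \eqref{valid} and (B1), $S\subset C_n$ for all $n$, so Lemma \ref{haug}
applies. Take $t=\min\{1,\sqrt{c_1/c_2}\}$, the minimizer in \eqref{Lambda}.
Then
\[
\gamma:=1-\frac{\lambda c_1}t-\lambda c_2t
=1-\frac{\lambda}{\Lambda(c_1,c_2)}>0 .
\]
The inner product in \eqref{contr} is at most
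$\frac\gamma2\|d_n\|^2+\frac1{2\gamma}\|x_n-x_{n-1}\|^2$. Summing over
$1\le n\le N$ and using $\lambda c_1/t<1$, we obtain
\[
\frac\gamma2\sum_{n=1}^N\|d_n\|^2\le\|d_0\|^2
+\frac{\|x^\dagger-x_0\|^2}{2\gamma}.
\]
Hence $d_n\to0$ and $\epsilon_n\to0$. Since $x_{n+1}\in C_n$,
\[
\|y_{n+1}-x_{n+1}\|^2\le\|x_n-x_{n+1}\|^2+\epsilon_n\to0 .
\]
So $\{y_n\}$ is bounded and $\|y_{n+1}-x_n\|\to0$. Now \eqref{valid} gives
$\liminf_nf(y_n,y)\ge0$ for every $y\in C$. A weak cluster point of $\{x_n\}$ is
also one of $\{y_n\}$, so it lies in $S$ by Lemma \ref{minty}(ii). Lemma
\ref{haug} yields $x_n\to x^\dagger$, and then $y_n\to x^\dagger$.
\end{proof}

\subsection{The projection-free method}

In this subsection (B2) is not assumed. We use the following condition instead.
\begin{itemize}
\item[(B5)] For each $y\in C$ a vector $\xi(y)$ is available such that
$f(y,z)\ge\ip{\xi(y)}{z-y}$ for all $z\in C$. Moreover, either (a) $\xi$ is
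bounded on bounded sets, or (b) $C$ has nonempty interior and $f$ is jointly
sequentially weakly continuous.
\end{itemize}
Put $g(y)=\xi(y)/\|\xi(y)\|$, and $g(y)=0$ if $\xi(y)=0$.

\begin{algorithm}[Projection-free hybrid method]\label{alg2}
\mbox{}\\
\textbf{Initialization.} Take $x_0\in H$, $u_0=y_0\in C$ and any $\lambda>0$.
Take a nonincreasing sequence $\theta_n\in(0,1]$ with $\theta_n\to0$ and
$\sum\theta_n^2=\infty$, for instance $\theta_n=(n+1)^{-1/2}$. Set $n=0$.\\
\textbf{Step 1.} Put $g_n=g(y_n)$ and
$w_n=(1-\theta_n)u_n+\theta_n(x_n-\lambda g_n)$.\\
\textbf{Step 2.} Determine a half-space $T_n\supset C$, the point
$u_{n+1}=P_{T_n}(w_n)$ and a point $y_{n+1}\in C$ by rule (S) or rule (L) below.
The same rule is used for all $n$.\\
\textbf{Step 3.} Compute $x_{n+1}$ by \eqref{hybrid}, where
$C_n=\{z\in H:\ell_n(z)\le0\}$ and
\[
\ell_n(z)=\lambda\theta_n\ip{g_n}{z-y_n}+\ip{w_n-u_{n+1}}{z-u_{n+1}} .
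\]
Increase $n$ by one and return to Step 1.
\end{algorithm}

\noindent\textbf{Rule (S).} This rule applies when $C=\{z:h(z)\le0\}$, where
$h:H\to\R$ is convex and Lipschitz on bounded sets, and a point $\hat y$ with
$h(\hat y)<0$ is known. If $h(w_n)\le0$, put $T_n=H$ and $y_{n+1}=w_n$.
Otherwise take $\zeta_n\in\partial h(w_n)$, which is nonzero, and put
\[
T_n=\{z:h(w_n)+\ip{\zeta_n}{z-w_n}\le0\},\qquad
y_{n+1}=w_n+\frac{h(w_n)}{h(w_n)-h(\hat y)}(\hat y-w_n).
\]
The convexity of $h$ gives $T_n\supset C$ and $y_{n+1}\in C$.

\medskip
\noindent\textbf{Rule (L).} This rule applies when $C$ is bounded; its interior
may be empty. Let $z_n$ minimize $\ip{y_n-w_n}{\cdot}$ over $C$, and put
$T_n=\{z:\ip{w_n-y_n}{z-z_n}\le0\}$. Let $y_{n+1}$ be the point of the segment
$[y_n,z_n]$ nearest to $u_{n+1}$.

\medskip
In the next three lemmas we assume (B1), (B3), (B4) and (B5).

\begin{lemma}\label{dir}
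We have $\ip{g(y)}{x^*-y}\le0$ for $y\in C$ and $x^*\in S$. If $p_n\in C$ and
$p_n\rightharpoonup p\notin S$, then $\limsup_n\ip{g(p_n)}{v-p_n}<0$ for some
$v\in C$.
\end{lemma}

\begin{proof}
The first claim follows from (B1). In case (a) of (B5), the second follows from
Lemma \ref{minty}(ii), because $\ip{\xi(p_n)}{v-p_n}\le f(p_n,v)$ and
$\{\xi(p_n)\}$ is bounded.

In case (b), choose $v\in C$ with $f(p,v)<0$. By convexity we may move $v$
slightly towards an interior point and assume that $v$ is interior. For large
$n$ we have $f(p_n,v)<0$, and so $\|g(p_n)\|=1$. If the claim fails for this
$v$, then $\tau_n=\max\{0,\ip{g(p_n)}{p_n-v}\}$ tends to $0$ along a
subsequence. Along it, the points $v_n=v+\tau_ng(p_n)$ converge to $v$,
eventually lie in $C$, and satisfy $\ip{g(p_n)}{v_n-p_n}\ge0$. Hence
$f(p_n,v_n)\ge0$, and in the limit $f(p,v)\ge0$, a contradiction.
\end{proof}

Since $u_{n+1}=P_{T_n}(w_n)$ and $C\subset T_n$, we have
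\begin{equation}\label{ellC}
\ell_n(z)\le\lambda\theta_n\ip{g_n}{z-y_n}\qquad\forall z\in C .
\end{equation}
Thus $S\subset C_n$, and Lemma \ref{haug} applies. Let $x^\dagger=P_S(x_0)$.

\begin{lemma}\label{track}
The sequences $\{u_n\}$, $\{w_n\}$, $\{y_n\}$ are bounded, and
$\|u_n-y_n\|\to0$.
\end{lemma}

\begin{proof}
As $x^\dagger\in T_n$,
\[
\|u_{n+1}-x^\dagger\|\le\|w_n-x^\dagger\|
\le(1-\theta_n)\|u_n-x^\dagger\|+\theta_n(\|x_n-x^\dagger\|+\lambda).
\]
So $\{u_n\}$ and $\{w_n\}$ are bounded, and $\|w_n-u_n\|\to0$. It remains to
show that $r_n=\|u_n-y_n\|$ tends to $0$.

\emph{Rule} (S). Let $\delta_n=\dist(w_n,C)$. If $h(w_n)>0$, then
$\|w_n-u_{n+1}\|=h(w_n)/\|\zeta_n\|$ and
$\|w_n-y_{n+1}\|\le h(w_n)\|\hat y-w_n\|/|h(\hat y)|$. The $\zeta_n$ are
bounded, so there is $\kappa>1$ such that, for all $n$,
\[
\delta_n\le\|w_n-y_{n+1}\|\le\kappa\|w_n-u_{n+1}\|\le\kappa\delta_n .
\]
Because $C\subset T_n$,
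\[
\dist(u_{n+1},C)^2\le\delta_n^2-\|w_n-u_{n+1}\|^2\le(1-\kappa^{-2})\delta_n^2 .
\]
Hence $\delta_{n+1}\le(1-\kappa^{-2})^{1/2}\delta_n+\|w_{n+1}-u_{n+1}\|$. It
follows that $\delta_n\to0$ and $r_{n+1}\le(1+\kappa)\delta_n\to0$.

\emph{Rule} (L). Let $R>0$ bound the diameter of $C$, and put $\nu=w_n-y_n$ and
$e=u_{n+1}-y_n$. If $\nu=0$, then $e=0$. Otherwise $e=\tau\nu$, where
$\tau=\min\{1,\ip{\nu}{z_n-y_n}/\|\nu\|^2\}\in[0,1]$. In both cases
$\|e\|\le\|\nu\|$ and $\ip{e}{z_n-y_n}\ge\|e\|^2$. In particular $\|e\|\le R$.
Comparing $y_{n+1}$ with the point $y_n+R^{-2}\|e\|^2(z_n-y_n)$ of the segment,
we get $r_{n+1}^2\le\|e\|^2-R^{-2}\|e\|^4$. Therefore $r_{n+1}\le\|e\|$ and
\[
r_{n+1}^2+R^{-2}r_{n+1}^4\le\|e\|^2\le(r_n+\|w_n-u_n\|)^2 .
\]
So $r=\limsup r_n\le R$ satisfies $r^2+R^{-2}r^4\le r^2$, that is, $r=0$.
\end{proof}

Put $\bar u_n=(1-\theta_n)u_n+\theta_nx_n$ and
\begin{gather*}
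\eta_n=2\lambda\theta_n\|y_n-\bar u_n\|+\lambda^2\theta_n^2,\qquad
s_n=\|x_{n+1}-x_n\|,\\
a_n=\|u_n-x_n\|^2,\qquad b_n=s_n^2/\theta_n+\eta_n .
\end{gather*}
By Lemma \ref{track}, $\eta_n=o(\theta_n)$.

\begin{lemma}\label{rec}
For all $n\ge0$ and $v\in C$,
\begin{gather}
\|u_{n+1}-v\|^2\le(1-\theta_n)\|u_n-v\|^2+\theta_n\|x_n-v\|^2
+2\lambda\theta_n\ip{g_n}{v-y_n}+\eta_n,\label{recv}\\
a_{n+1}\le(1-\theta_n)a_n+b_n.\label{reca}
\end{gather}
\end{lemma}

\begin{proof}
For every $z\in H$,
\begin{align*}
\|u_{n+1}-z\|^2&\le\|w_n-z\|^2+2\ip{w_n-u_{n+1}}{z-u_{n+1}},\\
\|w_n-z\|^2&\le\|\bar u_n-z\|^2+2\lambda\theta_n\ip{g_n}{z-\bar u_n}
+\lambda^2\theta_n^2 .
\end{align*}
Together these give
$\|u_{n+1}-z\|^2\le\|\bar u_n-z\|^2+2\ell_n(z)+\eta_n$. For $z=v$, we obtain
\eqref{recv} from \eqref{ellC} and the convexity of $\|\cdot\|^2$. For
$z=x_{n+1}$, we have $\ell_n(z)\le0$ and
\[
\bar u_n-x_{n+1}=(1-\theta_n)(u_n-x_n)+\theta_n\,\frac{x_n-x_{n+1}}{\theta_n},
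\]
so the same convexity gives \eqref{reca}.
\end{proof}

\begin{theorem}\label{thm2}
Let {\rm(B1), (B3), (B4)} and {\rm(B5)} hold. Then, with either rule and for
every $\lambda>0$, the sequences $\{x_n\}$, $\{u_n\}$ and $\{y_n\}\subset C$ of
Algorithm \ref{alg2} converge strongly to $x^\dagger=P_S(x_0)$.
\end{theorem}

\begin{proof}
By Lemma \ref{haug}, a single weak cluster point in $S$ is enough for
$\{x_n\}$. We find one from blocks of iterations on which the iterates hardly
move.

\emph{Step 1: choice of the blocks.} Let $\Theta_N=\sum_{n<N}\theta_n^2$, which
tends to infinity. Since $\sum s_n^2<\infty$ and $\eta_n=o(\theta_n)$, we have
$\sum_{n<N}\theta_nb_n=o(\Theta_N)$. Multiply \eqref{reca} by $\theta_n$, use
$\theta_{n+1}\le\theta_n$, and sum. This gives
$\sum_{n<N}\theta_n^2a_n\le\theta_0a_0+\sum_{n<N}\theta_nb_n$. Hence
\begin{equation}\label{mean}
\sum_{n<N}\theta_n(\theta_na_n+b_n)=o(\Theta_N).
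\end{equation}
Split the indices into consecutive blocks $I_j=\{n_j,\dots,n_{j+1}-1\}$, with
$n_0=0$ and $1\le\sum_{n\in I_j}\theta_n\le2$. Put
$E_j=\sum_{n\in I_j}(\theta_na_n+b_n)>0$. Suppose that $E_j\ge\sigma>0$ for all
$j$. For $N=n_J$, the left side of \eqref{mean} is then at least
\[
\sigma\sum_{j<J}\theta_{n_{j+1}}\ge\sigma\Big(\sum_{j<J}\theta_{n_j}-1\Big)
\ge\sigma\Big(\frac{\Theta_N}2-1\Big),
\]
which is impossible. So $E_j\to0$ along a subsequence, and from now on $j$ runs
through it.

Let $m_j$ be the first index in $I_j$ with $a_{m_j}\le2E_j$. By the definition
of $E_j$, such an index exists, and the sum of $\theta_n$ over the earlier
indices of $I_j$ is at most $1/2$. Thus $I_j'=\{m_j,\dots,n_{j+1}-1\}$ satisfies
$\frac12\le\sum_{n\in I_j'}\theta_n\le2$. By \eqref{reca} and the
Cauchy--Schwarz inequality,
\begin{equation}\label{still}
a_n\le3E_j,\qquad \|x_n-x_{m_j}\|\le\sum_{i\in I_j}s_i\le\sqrt{2E_j}
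\qquad(m_j\le n\le n_{j+1}).
\end{equation}

\emph{Step 2: a weak cluster point in $S$.} Passing to a further subsequence,
let $x_{m_j}\rightharpoonup p$. By \eqref{still} and Lemma \ref{track}, the
points $y_n$ with $n\in\bigcup_jI_j'$ form a sequence that converges weakly to
$p$. Suppose that $p\notin S$. Lemma \ref{dir} gives $v\in C$ and $\gamma>0$
such that $\ip{g_n}{v-y_n}\le-\gamma$ for all $n\in I_j'$ and all large $j$.
Summing \eqref{recv} over $I_j'$, we get
\[
\lambda\gamma\le\|u_{m_j}-v\|^2-\|u_{n_{j+1}}-v\|^2
+\sum_{n\in I_j'}\theta_n\big(\|x_n-v\|^2-\|u_n-v\|^2\big)+E_j .
\]
By \eqref{still} and boundedness, the right side is $O(\sqrt{E_j})$. This
contradiction shows that $p\in S$. Hence $x_n\to x^\dagger$.

\emph{Step 3: the other sequences.} With $v=x^\dagger$, inequality \eqref{recv}
now gives
\[
\|u_{n+1}-x^\dagger\|^2\le(1-\theta_n)\|u_n-x^\dagger\|^2+o(\theta_n).
\]
So $u_n\to x^\dagger$ by Lemma \ref{xu}, and $y_n\to x^\dagger$ by Lemma
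\ref{track}.
\end{proof}

\begin{remark}
Under rule (S) the point $\hat y$ is interior to $C$, so the hypotheses of
\cite{H} imply (B5)(b). For such feasible sets, Theorem \ref{thm2} reaches the
conclusion of \cite[Theorem 4.5]{H} without the program, without the
Lipschitz-type condition, and with no new hypothesis on $f$.
\end{remark}

\section{Applications}\label{appl}

\subsection{Lipschitz variational inequalities and Nash--Cournot models}

Let $A:C\to H$ be $L$-Lipschitz and $f(x,y)=\ip{A(x)}{y-x}$. Then $S$ is the
solution set of the variational inequality for $A$, and
\begin{equation}\label{defect}
f(x,z)-f(x,y)-f(y,z)=\ip{A(x)-A(y)}{z-y}.
\end{equation}
So (B2) holds whenever $2\sqrt{c_1c_2}\ge L$. Step 1 of Algorithm \ref{alg1}
becomes $y_{n+1}=P_C(x_n-\lambda A(y_n))$. Theorem \ref{thm1} doubles the range
$\lambda<1/(2L)$ of Malitsky and Semenov \cite{MS}.

\begin{corollary}
Let $A$ be monotone and $L$-Lipschitz, with $S\ne\emptyset$. Then Algorithm
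\ref{alg1} with $c_1=c_2=L/2$ converges strongly to $P_S(x_0)$ for all
$0<\lambda<1/L$ and $k>0$.
\end{corollary}

Example 1 below shows that $\lambda=1/L$ cannot be included.

The Nash--Cournot bifunction $f(x,y)=\ip{Px+Qy+q}{y-x}$ of
\cite[Section 6]{H} has $c_1=c_2=\|P-Q\|/2$, so the range for it becomes
$\lambda<1/\|P-Q\|$. The feasible set there is a polyhedron with $0$ in its
interior. Algorithm \ref{alg2} therefore applies with rule (S), where $h$ is
the maximum of the affine constraint functions and $\xi(y)=(P+Q)y+q$. It solves
no quadratic program over $C$.

\subsection{Multivalued variational inequalities}

Let $A:C\to2^H$ be monotone, with nonempty, convex and weakly compact values.
Suppose that $A$ is bounded on bounded sets and upper semicontinuous from line
segments into the weak topology. Put $f(x,y)=\max_{u\in A(x)}\ip{u}{y-x}$. By
the minimax theorem, $x^*\in S$ if and only if some $u^*\in A(x^*)$ satisfies
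$\ip{u^*}{y-x^*}\ge0$ for all $y\in C$. The bifunction $f$ is monotone and
satisfies (B3) and (B4). Every selection $\xi(y)\in A(y)$ satisfies (B5)(a).
Theorem \ref{thm2} gives the following result.

\begin{corollary}
Let $A$ be as above, with $S\ne\emptyset$. Then Algorithm \ref{alg2}, with
either rule and an arbitrary selection of $A$, converges strongly to
$P_S(x_0)$.
\end{corollary}

For these operators, one arbitrary element of $A(y_n)$ per iteration takes the
place of the Minty gap oracle of \cite{D}.

\section{Examples}\label{exam}

Fix $c_1,c_2,k>0$ and $\lambda\ge\Lambda(c_1,c_2)$. We construct problems on
which Algorithm \ref{alg1} never leaves a point $x_0\notin S$. Note that
$\lambda(c_1+c_2)\ge1$, and that $x_1=x_0$ always. Suppose that $n\ge1$ and
\begin{equation}\label{stall}
x_n=x_{n-1}=x_0,\qquad \|y_{n+1}-x_0\|\le\|d_n\|=\|d_{n-1}\|.
\end{equation}
Then $\epsilon_n\ge\|d_n\|^2$, so $x_0\in C_n$. Since $Q_n=H$, it follows that
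$x_{n+1}=x_0$.

\medskip
\noindent\textit{Example 1 $(c_1\le c_2)$.} Let $C=[0,1]$, $L=2\sqrt{c_1c_2}$
and $f(x,y)=Lx(y-x)$. This bifunction is strongly monotone, it satisfies
(B1)--(B4), and $S=\{0\}$. Start from $x_0=y_0=1$. Since $\lambda L\ge1$, the
map $y\mapsto P_C(1-\lambda Ly)$ interchanges $0$ and $1$. By \eqref{stall} and
induction, $y_n$ alternates between $1$ and $0$, and $x_n=1$ for all $n$.

\medskip
\noindent\textit{Example 2 $(c_1>c_2)$.} Put $a=c_1/(c_1+c_2)$ and $b=1-a<1/2$.
Then $a\le\lambda c_1$ and $b\le\lambda c_2$. We make the points $y_n$ run
cyclically through the vertices of a simplex.

Let $\Delta\subset\R^m$ be the convex hull of the unit vectors $e_j$, with
indices taken modulo $m$. We write $x(j)$ for the coordinates of $x$, and
$x(I)=\sum_{j\in I}x(j)$ for a set $I$ of indices. For a map
$A:\Delta\to\R^m$, put
\[
\Phi(x,y,z)=\ip{A(x)-A(y)}{z-y}-a\|x-y\|^2-b\|y-z\|^2 .
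\]
By \eqref{defect}, $\Phi\le0$ is condition (B2) for $\ip{A(x)}{z-x}$ with
constants $a,b$. We first obtain it when $y$ is a vertex.

\begin{lemma}\label{vertex}
For large $m$ there is a Lipschitz map $A:\Delta\to\R^m$ such that
$A(e_j)=-e_{j+1}$ and $\Phi(x,e_j,z)\le0$ for all $j$ and all $x,z\in\Delta$.
\end{lemma}

\begin{proof}
For $\tau\in[0,1]$ let $\beta(\tau)=\max_{0\le s\le1}(\tau s-bs^2)$. This
function is convex, $\beta(0)=0$, and $\beta(1)=a$ because $b<1/2$. So
$\beta(\tau)\le a\tau$. Moreover,
$2\beta(1/2)=\max_{0\le s\le1}(s-2bs^2)<a$. Fix $m\ge4$ such that
\begin{equation}\label{choice}
2\beta(1/2)\le a\big(1-\sqrt{3/m}\big)^2 .
\end{equation}
We take $A(x)=-\sum_j\chi_j(x)e_{j+1}$ with $\chi_j(x)\in[0,1]$. For
$z\in\Delta$,
\begin{gather*}
\ip{A(x)+e_{j+1}}{z-e_j}\le(1-\chi_j)\,z(j+1)+\chi_{j-1}\,(1-z(j)),\\
\|z-e_j\|^2\ge z(j+1)^2+(1-z(j))^2 .
\end{gather*}
It therefore suffices to find Lipschitz functions $\chi_j:\Delta\to[0,1]$ with
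$\chi_j(e_i)=\delta_{ij}$ and
\begin{equation}\label{chi}
\beta(1-\chi_j(x))+\beta(\chi_{j-1}(x))\le a\|x-e_j\|^2\qquad\text{for all }j.
\end{equation}
Define
\[
\psi_j(x)=\max_{0\le r\le m}\ \sum_{i=j-r+1}^{j}\big(2x(i)-\|x\|^2\big),
\]
where the empty sum is $0$. Let $X$ be the sum of the $r$ coordinates that occur
in one of these sums. Then $r\|x\|^2\ge X^2$, so that sum is at most
$2X-X^2\le1$. Thus $\psi_j$ is a Lipschitz function with values in $[0,1]$, and
$\psi_j(e_i)=\delta_{ij}$.

If $\|x\|^2\ge2/m$, the sum with $r=m$ is nonpositive. The maximum defining
$\psi_{j-1}$ is then attained at some $r<m$, and so
$\psi_j\ge\psi_{j-1}+2x(j)-\|x\|^2$. This says that
$1-\psi_j+\psi_{j-1}\le\|x-e_j\|^2$. Since $\beta(\tau)\le a\tau$, the values
$\chi_j=\psi_j$ satisfy \eqref{chi} at such $x$. If $\|x\|^2\le3/m$, the values
$\chi_j=1/2$ satisfy \eqref{chi}, by \eqref{choice}. The left side of
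\eqref{chi} is convex in $(\chi_{j-1},\chi_j)$. Hence the functions
\[
\chi_j=\omega\psi_j+\frac{1-\omega}2,\qquad
\omega(x)=\min\{1,\max\{0,m\|x\|^2-2\}\},
\]
have all the required properties.
\end{proof}

To handle the other points $y$, we add a term that vanishes whenever its first
argument is a vertex. With $t_+=\max\{t,0\}$, put
\[
\rho_0(s,t)=s(t-s)+(s-t)_+,\qquad
\rho(x,z)=\sum_I\rho_0\big(x(I),z(I)\big),
\]
where $I$ runs over all sets of indices. The function $\rho$ is continuous, and
it is convex in $z$. For $s,t\in[0,1]$ we have $0\le\rho_0(s,t)\le|t-s|$ and
$\rho_0(0,t)=\rho_0(1,t)=0$. In particular, $\rho(e_j,\cdot)=0$ on $\Delta$.

\begin{lemma}\label{repair}
Let $A$ be as in Lemma \ref{vertex}. For large $K$, the bifunction
$F(x,z)=\ip{A(x)}{z-x}+K\rho(x,z)$ satisfies {\rm(B2)} on $\Delta$ with
constants $a,b$.
\end{lemma}

\begin{proof}
Put $u=y-x$, $w=z-y$ and $D=\rho(x,y)+\rho(y,z)-\rho(x,z)$. We must show that
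$\Phi\le KD$ on $\Delta^3$. Write $D=\sum_ID_I$ according to the definition of
$\rho$, and let $M_I=\max\{|u(I)|,|w(I)|\}\le1$. A direct computation gives
\[
D_I=\begin{cases}
u(I)w(I),& u(I)w(I)\ge0,\\
\min\{|u(I)|,|w(I)|\}\,(1-M_I),& u(I)w(I)<0 .
\end{cases}
\]
In both cases,
\begin{equation}\label{DI}
D_I\ge|u(I)w(I)|\,(1-M_I)\ge0 .
\end{equation}
If $u(i)\ne0$ and $w(j)\ne0$, then $u(I)w(I)\ne0$ for one of the sets
$I=\{i\},\{j\},\{i,j\}$. By homogeneity and compactness, there is $\mu>0$ with
$\sum_I|u(I)w(I)|\ge\mu\|u\|\|w\|$ for all $u,w\in\R^m$. In our case the
coordinates of $u$ and of $w$ sum to zero, so
$M_I\le\frac12\max\{\|u\|_1,\|w\|_1\}$. Therefore
\begin{equation}\label{D}
D\ge\mu\|u\|\|w\|\Big(1-\frac12\max\{\|u\|_1,\|w\|_1\}\Big).
\end{equation}

Suppose that no $K$ works. Then there is a sequence of triples whose $N$th term
satisfies $\Phi>ND$, and we may assume that it converges to
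$(\bar x,\bar y,\bar z)$. As $\Phi$ is bounded, $D=0$ at the limit. Let $L$ be a
Lipschitz constant of $A$. Along the sequence,
\[
0\le ND<\Phi\le L\|u\|\|w\|-a\|u\|^2-b\|w\|^2 .
\]
By \eqref{D}, $\max\{\|u\|_1,\|w\|_1\}\to2$. So the support of $\bar y$ is
disjoint from that of $\bar x$ or from that of $\bar z$. The last display also
gives $b/L<\|u\|/\|w\|<L/a$. Hence both $\bar x$ and $\bar z$ differ from
$\bar y$.

We claim that $\bar y$ is a vertex. If not, each $i$ in the support of $\bar y$
has $0<\bar y(i)<1$, and so $M_{\{i\}}<1$ at the limit. By \eqref{DI},
$(\bar y(i)-\bar x(i))(\bar z(i)-\bar y(i))=0$ for these $i$. One of
$\bar x,\bar z$ vanishes on the support of $\bar y$. The other then agrees with
$\bar y$ on this support, and so equals $\bar y$. This is a contradiction.

Thus $\bar y=e_j$ for some $j$, with $\bar x(j)<1$ and $\bar z(j)<1$. Far enough
along the sequence, $y(j)\ge1/2$ and $|u(j)w(j)|\ge\sigma$ for some fixed
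$\sigma>0$. Then $M_{\{j\}}\le y(j)$, and \eqref{DI} gives
$D\ge\sigma(1-y(j))$. Let $L'$ be a Lipschitz constant of $\Phi$ on $\Delta^3$.
By Lemma \ref{vertex},
\[
\Phi(x,y,z)\le\Phi(x,e_j,z)+L'\|y-e_j\|\le2L'(1-y(j))\le\frac{2L'}{\sigma}D .
\]
This contradicts $\Phi>ND$ for large $N$.
\end{proof}

It remains to arrange (B1). Choose $M$ with $|F(x,z)|\le M\|z-x\|$ on
$\Delta\times\Delta$, and choose $R>\sqrt2M$. In $H=\R^m\times\R$, let $C$ be
the convex hull of $\Delta\times\{0\}$ and the point $q=(e_0,R)$. Define
\[
f\big((x,s),(z,t)\big)=\lambda^{-1}\big(F(x,z)+s-t\big).
\]
This bifunction is continuous, and it is convex and subdifferentiable in its
second argument. By Lemma \ref{repair}, it satisfies (B2) with constants
$a/\lambda\le c_1$ and $b/\lambda\le c_2$. A point $p\in C\setminus\{q\}$ has
the form $p=\tau(x,0)+(1-\tau)q$ with $x\in\Delta$ and $\tau>0$. Hence
\[
\lambda f(p,q)\le\tau(\sqrt2M-R)<0 .
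\]
So $p\notin S$, while $q\in S$ by Lemma \ref{minty}(i). Thus $S=\{q\}$ and (B1)
holds.

Start from $x_0=(0,-1)$ and $y_0=(e_0,0)$. If $x_n=x_0$ and $y_n=(e_n,0)$, the
function minimized over $(z,t)\in C$ in Step 1 is
\[
-z(n+1)-t+\frac12\|z\|^2+\frac12(t+1)^2=\frac12\|z-e_{n+1}\|^2+\frac12t^2 .
\]
So $y_{n+1}=(e_{n+1},0)$, and $\|y_{n+1}-x_0\|=\|d_n\|=\sqrt2$. By
\eqref{stall} and induction, $x_n=x_0\notin C$ for all $n$.

\medskip
Theorem \ref{thm1} and the two examples give the following characterization.

\begin{theorem}\label{thm3}
Let $c_1,c_2,k,\lambda>0$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\lambda<\Lambda(c_1,c_2)$.
\item[(ii)] For every problem satisfying {\rm(B1)--(B4)} with constants
$c_1,c_2$, and for all starting points, the sequences of Algorithm \ref{alg1}
converge strongly to $P_S(x_0)$.
\item[(iii)] For every such problem in which $C$ is a polytope in a Euclidean
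space and $f$ is continuous, and for all starting points, $\{x_n\}$ has a
cluster point in $S$.
\end{itemize}
\end{theorem}

\section{Concluding remarks}

Under (B1)--(B4), the admissible stepsizes of the hybrid method without
extrapolation step are exactly those below $\Lambda(c_1,c_2)$. They include the
whole classical range of the extragradient method, which solves twice as many
programs. For $c_1\le c_2$ the bound is exact even for strongly monotone
problems on an interval, and hence also under the hypotheses of \cite{H}. For
$c_1>c_2$, Example 2 is only shown to be pseudomonotone with respect to its
solution set. If pseudomonotonicity on all of $C$ is required, the threshold in
that case lies between $1/(c_1+c_2)$ and $1/(2\sqrt{c_1c_2})$, since Example 1
works for all $c_1,c_2$ once $\lambda\ge1/(2\sqrt{c_1c_2})$. We have not
determined its value.

Algorithm \ref{alg2} dispenses with the remaining program for two broad classes
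of feasible sets. The price is a diminishing parameter $\theta_n$. We prove no
rate for it and report no numerical tests, so its practical speed remains to be
studied.

\end{document}
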